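\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\PG}{PG}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\pa}{pa}
\def\bR{\mathbb{R}}
\def\cA{\mathcal{A}}\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}\def\cM{\mathcal{M}}\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}\def\cT{\mathcal{T}}\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}\def\LA{L_{\cA}}

\title{Sharp Bounds on the Number of Exact Proximal Generations for Nuclear Norm Regularized Least Squares under Quadratic Growth}
\author{Claude}
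\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal generation method of Ma, Ma and Sun solves nuclear norm regularized least-squares problems by alternating minimization on low-rank factors, which it renews by proximal gradient steps. We determine the worst-case number of generations, up to a constant factor, when each alternating minimization is run to a stationary point. If the objective grows quadratically around a solution of rank $r$ with condition number $\kappa$, then $16\kappa r+1$ generations give the exact solution, in any dimension. Conversely, for every $r$ and every large $\kappa$, we construct a strongly convex instance with a small regularization parameter on which the method, started at zero, needs $\Omega(\kappa r)$ generations. Its iterates reach rank $\Omega(\kappa^2r)$, whereas adding only the leading new direction keeps the rank at $O(\kappa r)$. These instances may lead the method through saddle points. For every $\epsilon>0$ we also give open sets of instances with rank-one solutions on which the method, started at zero, visits $\Omega(\kappa^{1-\epsilon})$ spurious local minimizers.
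\end{abstract}

\section{Introduction}

We study the nuclear norm regularized least-squares problem
\begin{equation}\label{eq:LS}\tag{LS}
\min_{X\in\bR^{m\times n}} f(X):=\lambda\|X\|_*+\frac12\|\cA X-b\|^2,
\end{equation}
where $\cA:\bR^{m\times n}\to\bR^p$ is linear, $b\in\bR^p$ and $0<\lambda<\|\cA^*b\|_2$. A level set method \cite{LST,MMS} solves a sequence of these problems in order to minimize $\|X\|_*$ under a least-squares constraint. For large matrices it is cheaper to work with the Burer--Monteiro form \cite{BM} of some width $s$:
\begin{equation}\label{eq:fac}
\min_{L\in\bR^{m\times s},\,R\in\bR^{n\times s}} g(L,R):=\frac\lambda2\bigl(\|L\|^2+\|R\|^2\bigr)+\frac12\|\cA(LR^T)-b\|^2 .
\end{equation}

The proximal generation method of Ma, Ma and Sun \cite[Algorithm 2]{MMS} moves between the two forms. A proximal gradient step on \eqref{eq:LS} supplies a width and a pair of factors, and alternating minimization on \eqref{eq:fac} then improves the factors. We call these two operations together a \emph{generation}. The method fits the framework of Lee, Liang, Tang and Toh \cite{LLTT}, and its guarantees are those of the proximal gradient method. The objective gap is $O(1/i)$ after $i$ generations \cite[Section 4]{MMS}, and it decays faster under a Kurdyka--{\L}ojasiewicz condition \cite{LLTT}. There are reasons to expect more. The method was designed as a matrix version of adaptive sieving \cite{YLST}, which terminates finitely, and two to five proximal gradient steps usually suffice in \cite{MMS}. We ask how far the guarantee can be improved when the inner problems are solved accurately.

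The closest earlier bounds come from the landscape of \eqref{eq:fac}. A method that raises the width after each second-order stationary point \cite{JBAS,MMBS} ends after at most $\min\{m,n\}$ increases. Suppose that the solution has rank $r$ and that $\cA^*\cA$ has restricted condition number $\kappa$. Zhang \cite{Zhang} treated the semidefinite case, and McRae and Zhang \cite{MZ} proved for \eqref{eq:fac} that second-order stationary points of width $s\geqslant r$ are optimal once $\kappa<1+2\sqrt{s/r}$. This gives $O(\kappa^2r)$ increases. Their examples show that the threshold is sharp. However, they exhibit a spurious point at one given width, and they do not show that an algorithm meets many such points.

A second line of work concerns greedy methods for rank-constrained problems \cite{SGS,AS}. These come within $\varepsilon$ of the best rank-$r$ objective value after $O(r\min\{\kappa\log(1/\varepsilon),\kappa^2\})$ rank-one steps \cite{AS}. Thus the bounds in both lines are either quadratic in $\kappa$ or dependent on the accuracy.

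Our results concern the \emph{exact} proximal generation method, in which each alternating minimization is run to a stationary point. Let $X^*$ be a solution with singular values $\sigma_1\geqslant\dots\geqslant\sigma_r>0$, and put $\chi:=\|X^*\|/\sigma_r$. From now on, $\kappa$ is the ratio of $\|\cA^*\cA\|$ to the quadratic growth constant of $f$ at $X^*$. We prove the following.
\begin{enumerate}
\item Under quadratic growth, the exact method finds $X^*$ within $1+8\kappa\min\{2r,1+\ln\chi\}$ generations (Theorem \ref{th:upper}). Only first-order stationarity is used. The bound $16\kappa r+1$ remains valid if each generation adds only its leading new direction. From the start $X^0=0$, it then bounds the width as well.
\item This count is sharp up to an absolute constant, for all $r$, all $\chi$ and all large $\kappa$ (Theorem \ref{th:lower}). The instances have invertible $\cA$, a small $\lambda$ and the start $X^0=0$. On those with $\Omega(\kappa r)$ generations, the iterates reach rank $\Omega(\kappa^2r)$.
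\item Avoiding saddle points helps for large $r$, but hardly for $r=1$. Under quadratic growth, second-order stationary inner solutions lead to $O(r+\kappa^2(1+\ln r))$ generations (Proposition \ref{prop:second}). On the other hand, for each $\epsilon>0$ there are open sets of instances with $r=1$ on which the method, started at zero, visits $\Omega(\kappa^{1-\epsilon})$ spurious local minimizers (Theorem \ref{th:stable}). This lower bound persists for small positive inner tolerances.
\end{enumerate}
We count generations only, and not the work inside them. We do not treat inner loops that are cut off after a fixed number of sweeps, and our lower bounds do not cover warm starts from a nearby value of $\lambda$.

Section \ref{sec:pre} defines the method and collects two lemmas. Section \ref{sec:upper} proves the upper bounds, and Section \ref{sec:lower} constructs the matching instances. Section \ref{sec:stable} treats perturbations, and Section \ref{sec:end} lists open questions.

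\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean and Frobenius norms and for the induced norm of a linear map. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. We set $\LA:=\|\cA^*\cA\|$, and $\cond(\cA^*\cA)$ is the ratio of the extreme eigenvalues of $\cA^*\cA$. The vectors $e_i$ form the standard basis, and $\cM_s$ is the manifold of matrices of rank $s$. A local minimizer on a manifold is \emph{nondegenerate} if the Hessian there is positive definite. The map $\prox_{t\|\cdot\|_*}$ replaces each singular value $\sigma$ by $\max\{\sigma-t,0\}$.

\section{Preliminaries}\label{sec:pre}

Define
\[
Y(X):=\cA^*(b-\cA X),\qquad V(X):=\prox_{\lambda\|\cdot\|_*}(Y(X)),\qquad
\PG(X):=\prox_{(\lambda/\LA)\|\cdot\|_*}\Bigl(X+\frac{Y(X)}{\LA}\Bigr).
\]
The \emph{balanced factors} of a matrix with compact SVD $U\Sigma W^T$ are $(U\Sigma^{1/2},W\Sigma^{1/2})$. A \emph{sweep} minimizes $g$ first over $L$ and then over $R$. Sweeps commute with $(L,R)\mapsto(LO,RO)$ for orthogonal $O$, so the products $LR^T$ do not depend on the choice of SVD.

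The function $g$ is coercive and is $\lambda$-strongly convex in each factor. Hence the iterates of repeated sweeps are bounded and their steps tend to zero. It follows that $\nabla g$ tends to zero, and every accumulation point is stationary.

\begin{definition}
A matrix $X$ is \emph{stationary} if $X=LR^T$ for a stationary point $(L,R)$ of $g$ of some width. The \emph{exact proximal generation method} starts from $X^0$. Given $X^i$, it applies repeated sweeps to the balanced factors of $\PG(X^i)$, and takes for $X^{i+1}$ the product at an accumulation point. Its \emph{number of generations} $N$ is the least $i\geqslant1$ for which $X^i$ solves \eqref{eq:LS}.
\end{definition}

Algorithm 2 of \cite{MMS} ends the sweeps when $\|\nabla g\|\leqslant\varepsilon_{L,R}$, or when its iteration counter is a multiple of $k_{\rm check}$. It stops when a residual at the current product $X$ has norm at most $\varepsilon$. We need three properties of this residual \cite[Section 4]{MMS}: it is continuous in $X$, it vanishes if $X$ is optimal, and it vanishes only if $\PG(X)$ is optimal.

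The first lemma is standard; see \cite{MMBS,HLB} for closely related statements.

\begin{lemma}\label{lm:stat}
Let $(L,R)$ be a stationary point of $g$, and let $U\Sigma W^T$ be a compact SVD of $X=LR^T$. Write $Y=Y(X)$ and $V=V(X)$.
\begin{enumerate}[(i)]
\item We have $L^TL=R^TR$, $g(L,R)=f(X)$ and $Y=\lambda UW^T+Y_\perp$, where $U^TY_\perp=0$ and $Y_\perp W=0$. In particular, $X$ is a critical point of $f$ on $\cM_{\rank X}$.
\item We have $U^TV=0$, $VW=0$ and $\PG(X)=X+V/\LA$. The matrix $X$ is optimal if and only if $V=0$.
\item If $V'$ is a sum of terms of an SVD of $V$, then $f(X+V'/\LA)\leqslant f(X)-\|V'\|^2/(2\LA)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stationarity means $\lambda L=YR$ and $\lambda R=Y^TL$. Thus $\lambda L^TL=L^TYR=\lambda R^TR$. Consequently $L=U\Sigma^{1/2}O^T$ and $R=W\Sigma^{1/2}O^T$ for some $O$ with orthonormal columns. This gives $g(L,R)=f(X)$, $YW=\lambda U$ and $Y^TU=\lambda W$. The gradient of $\|\cdot\|_*$ on the rank manifold is $UW^T$, and $Y_\perp$ is normal to that manifold, so (i) holds.

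For (ii), threshold the two orthogonal parts of $Y$ and of $X+Y/\LA$ separately, and recall that the solutions are the fixed points of $\PG$. For (iii), expand the least-squares term and use $\langle Y,V'\rangle=\lambda\|V'\|_*+\|V'\|^2$.
\end{proof}

The second lemma says that the sweeps cannot leave a nondegenerate local minimizer, uniformly for small $\lambda$.

\begin{lemma}\label{lm:trap}
Let $\bar X$ be a nondegenerate local minimizer of $\ell(X)=\frac12\|\cA_0X-b_0\|^2$ on $\cM_s$. There are a compact neighborhood $\cU$ of $\bar X$ in $\cM_s$, an open neighborhood $\cW$ of $(\cA_0,b_0,0)$ and $\delta>0$ such that the following hold for $(\cA,b,\lambda)\in\cW$.
\begin{enumerate}[(i)]
\item The restriction of $f$ to $\cM_s$ has exactly one critical point $\Phi$ in $\cU$. It is a nondegenerate local minimizer and depends smoothly on $(\cA,b,\lambda)$.
\item Let $\lambda>0$, and let $(L,R)$ have width $s$, with $\|LR^T-\bar X\|<\delta$ and $\lambda(\|L\|^2+\|R\|^2)<\delta$. Under repeated sweeps from $(L,R)$, the products stay in $\cU$ and converge to $\Phi$.
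\end{enumerate}
The same holds with $\cM_s$ restricted to block diagonal matrices, provided that the factors remain block diagonal.
\end{lemma}

\begin{proof}
The nuclear norm is smooth on $\cM_s$. The implicit function theorem therefore gives (i) with $\cU=\{X\mid \rank X\leqslant s,\ \|X-\bar X\|\leqslant\rho\}$ for a small $\rho$. We may also assume that $\ell\geqslant\ell(\bar X)+4\epsilon$ on the boundary of $\cU$ for some $\epsilon>0$. Shrink $\cW$ so that the least-squares term differs from $\ell$ by at most $\epsilon$ on $\cU$. Choose $\delta<\min\{\rho,\epsilon\}$ so that $\ell\leqslant\ell(\bar X)+\epsilon$ within distance $\delta$ of $\bar X$.

Then $g<\ell(\bar X)+3\epsilon$ at the starting pair, while $g\geqslant\ell(\bar X)+3\epsilon$ at every pair whose product is on the boundary of $\cU$. Each half of a sweep moves along a segment on which $g$ is convex and is minimal at the end, so $g$ does not increase along it. Hence the products never reach the boundary. By Lemma \ref{lm:stat}(i), the product at every accumulation point is $\Phi$. The block diagonal case has the same proof.
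\end{proof}

We shall also use Hardy's inequality \cite[Theorem 327]{HLP}. If $\omega\geqslant0$ is square integrable and $\phi(T)=\int_0^T\omega$, then
\begin{equation}\label{eq:hardy}
\int_0^\infty\Bigl(\frac{\phi(T)}{T}\Bigr)^2dT\leqslant4\int_0^\infty\omega(T)^2\,dT .
\end{equation}

\section{An upper bound on the number of generations for \eqref{eq:LS}}\label{sec:upper}

Fix a solution $X^*=\sum_{j=1}^r\sigma_ju_jw_j^T$, written as an SVD with $\sigma_1\geqslant\dots\geqslant\sigma_r>0$. We assume the quadratic growth condition
\begin{equation}\label{eq:QG}
f(X)-f(X^*)\geqslant\frac\mu2\|X-X^*\|^2,\qquad \kappa:=\LA/\mu,
\end{equation}
for some $\mu>0$. Unless stated otherwise, it is required only at the iterates $X^i$ with $i\geqslant1$. Optimality of $X^*$ gives $f(X)-f(X^*)\geqslant\frac12\|\cA(X-X^*)\|^2$. Thus restricted strong convexity on the matrices $X^i-X^*$ suffices, and for injective $\cA$ we may take $\kappa=\cond(\cA^*\cA)$.

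\subsection{Finite termination}

Define a nonincreasing step function by $\omega=1/\sigma_j$ on $\bigl(\sum_{l>j}\sigma_l^2,\sum_{l\geqslant j}\sigma_l^2\bigr]$ for $1\leqslant j\leqslant r$, and $\omega=0$ beyond $\|X^*\|^2$. Then $\int_0^\infty\omega^2=r$. Let $\phi(T):=\int_0^T\omega$.

\begin{lemma}\label{lm:gap}
Let $X$ be stationary, let $V=V(X)$, and suppose that $\|X-X^*\|^2\leqslant T$. Then
\[
f(X)-f(X^*)\leqslant\langle V,X^*\rangle\leqslant\min\bigl\{\|V\|_2\,\phi(T),\ \|V\|\sqrt T,\ \|V\|\,\|X^*\|\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $Y=Y(X)$. We have $\langle Y,X\rangle=\lambda\|X\|_*$ and $\|Y-V\|_2\leqslant\lambda$. Convexity of the least-squares term gives
\[
f(X^*)\geqslant f(X)+\lambda\|X^*\|_*-\langle Y,X^*\rangle\geqslant f(X)-\langle V,X^*\rangle .
\]
Since $\langle V,X\rangle=0$, the last two bounds in the minimum follow from the Cauchy--Schwarz inequality.

Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the column and row spaces of $X$. Put $\vartheta_j:=\frac12(\|\Pi u_j\|^2+\|\Pi'w_j\|^2)\in[0,1]$. As $V=\Pi V\Pi'$, we have
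\[
\langle V,X^*\rangle\leqslant\|V\|_2\sum_j\sigma_j\vartheta_j,\qquad
\sum_j\sigma_j^2\vartheta_j=\frac12\|\Pi(X^*-X)\|^2+\frac12\|(X^*-X)\Pi'\|^2\leqslant T .
\]
The sum $\sum_j\sigma_j\vartheta_j$ is the integral of $\omega$ over a set of measure $\sum_j\sigma_j^2\vartheta_j$. Since $\omega$ is nonincreasing, this sum is at most $\phi(T)$.
\end{proof}

The bound $\|V\|\sqrt T$ alone gives the usual linear rate. The bound with $\phi$ shows that progress can be this slow only when $\sqrt T$ is near the scale of some singular values of $X^*$. Hardy's inequality adds up these slow phases.

\begin{theorem}\label{th:upper}
Let $X^1,X^2,\dots$ be stationary matrices that satisfy \eqref{eq:QG}, and let $V_i=V(X^i)$.
\begin{enumerate}[(i)]
\item If $f(X^{i+1})\leqslant f(X^i)-\|V_i\|_2^2/(2\LA)$ for all $i$, then at most $16\kappa r$ of them are not optimal.
\item If $f(X^{i+1})\leqslant f(X^i)-\|V_i\|^2/(2\LA)$ for all $i$, then at most $8\kappa(1+\ln\chi)$ of them are not optimal.
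\end{enumerate}
In particular, under \eqref{eq:QG} the exact method has $N\leqslant1+8\kappa\min\{2r,1+\ln\chi\}$ for every $X^0$.
\end{theorem}

\begin{proof}
Put $T_i:=2(f(X^i)-f(X^*))/\mu\geqslant\|X^i-X^*\|^2$. In case (i), let $\nu_i=\|V_i\|_2$ and $\psi=\phi$. In case (ii), let $\nu_i=\|V_i\|$ and $\psi(T)=\min\{T/\sigma_r,\sqrt T,\|X^*\|\}$. In both cases $\psi(T)/T$ is nonincreasing. Since $\phi(T)\leqslant T/\sigma_r$, Lemma \ref{lm:gap} gives $\mu T_i/2\leqslant\nu_i\psi(T_i)$ in both cases. Whenever $T_i>0$, we obtain
\[
T_i-T_{i+1}\geqslant\frac{\nu_i^2}{\mu\LA}\geqslant\frac1{4\kappa}\Bigl(\frac{T_i}{\psi(T_i)}\Bigr)^2,
\qquad\text{and hence}\qquad
\int_{T_{i+1}}^{T_i}\Bigl(\frac{\psi(T)}T\Bigr)^2dT\geqslant\frac1{4\kappa}.
\]
The intervals $(T_{i+1},T_i)$ are disjoint. So at most $4\kappa\int_0^\infty(\psi(T)/T)^2dT$ indices have $T_i>0$. In case (i) the integral is at most $4r$ by \eqref{eq:hardy}. In case (ii), splitting it at $\sigma_r^2$ and $\|X^*\|^2$ shows that it equals $2+2\ln\chi$.

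The exact method satisfies $f(X^{i+1})\leqslant f(\PG(X^i))$, because sweeps do not increase $g$. By Lemma \ref{lm:stat}, both hypotheses hold for $i\geqslant1$.
\end{proof}

\begin{corollary}\label{cor:upper}
Suppose that \eqref{eq:QG} holds on $\{X\mid f(X)\leqslant f(X^0)\}$.
\begin{enumerate}[(i)]
\item Let $X^0=0$. In the exact method, replace $\PG(X^i)$ by $X^i+V_i'/\LA$, where $V_i'$ is a leading term of an SVD of $V_i$. Then the solution is reached with at most $16\kappa r+1$ generations and with width at most $16\kappa r+1$.
\item Let $N_0:=1+\lfloor8\kappa\min\{2r,1+\ln\chi\}\rfloor$. For every $\varepsilon>0$, Algorithm 2 of \cite{MMS} with $k_{\rm check}=\infty$ and sufficiently small $\varepsilon_{L,R}>0$ stops after at most $N_0$ generations.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Lemma \ref{lm:stat}(iii) and Theorem \ref{th:upper}(i), since each generation raises the width by at most one.

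If (ii) fails, there are runs with $\varepsilon_{L,R}\to0$ in which the first $N_0$ inner outputs all fail the stopping test. Their factors are bounded, because $g\leqslant f(X^0)$. Along a subsequence the widths are constant and the factors converge. The limiting products $X^1,\dots,X^{N_0}$ are stationary and satisfy $f(X^{i+1})\leqslant f(\PG(X^i))$. Their residuals have norm at least $\varepsilon$, so none is optimal. Continuing this sequence by the exact method contradicts Theorem \ref{th:upper}.
\end{proof}

\subsection{Second-order stationary inner solutions}

If the inner solutions are second-order stationary, the width eventually grows geometrically. The first step of the next proof is an argument of Ha, Liu and Barber \cite{HLB}.

\begin{proposition}\label{prop:second}
Assume \eqref{eq:QG}. If every generation of the exact method ends at a point with $\nabla^2g\succeq0$, then $N\leqslant r+2+(4\kappa^2+1)(1+\ln r)$.
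\end{proposition}

\begin{proof}
Let $1\leqslant i<N$, and let $X^i=LR^T$ have width $s_i$. Let $\nu uw^T$ be a leading SVD term of $V_i$, so that $\nu>0$. If $s_i\geqslant1$, let $z$ be a unit eigenvector for the least eigenvalue $\sigma$ of $L^TL=R^TR$. The second derivative of $g$ in the direction $(uz^T,wz^T)$ is
\[
2\lambda-2(\lambda+\nu)+\|\cA(u(Rz)^T+Lzw^T)\|^2\leqslant2(\LA\sigma-\nu).
\]
Thus $X^i$ has rank $s_i$, and its nonzero singular values are at least $\nu/\LA$. This is also true if $s_i=0$. It follows that $s_{i+1}=s_i+\rank V_i$. By the Eckart--Young theorem, $E:=X^i-X^*$ satisfies $\|E\|^2\geqslant(s_i-r)\nu^2/\LA^2$.

With $\Pi,\Pi'$ as in the proof of Lemma \ref{lm:gap}, the matrix $\Pi X^*\Pi'$ has rank at most $r$ and norm at most $\|E\|$. Hence
\[
\frac\mu2\|E\|^2\leqslant\langle V_i,\Pi X^*\Pi'\rangle\leqslant\nu\sqrt{\min\{r,\rank V_i\}}\,\|E\| .
\]
With $\rho:=4\kappa^2$, the two estimates give $s_i-r\leqslant\rho\min\{r,s_{i+1}-s_i\}$.

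Let $i_0=r+1+\lceil\rho\rceil$, and suppose that $i_0+t<N$ for an integer $t\geqslant0$. Since $s_{i_0}\geqslant i_0-1$, we get $\rho(1+1/\rho)^t\leqslant s_{i_0+t}-r\leqslant\rho r$. Therefore $t\leqslant(\rho+1)\ln r$, which gives the claim.
\end{proof}

\section{A matching lower bound for \eqref{eq:LS}}\label{sec:lower}

By Lemma \ref{lm:gap}, the new directions $V_i$ always correlate with $X^*$, and the method adds all of them. For sparse vectors, the same fact forces fast termination. A sieving method that keeps its index set and adds every violated index gains an index of the optimal support in each round, as in Clarkson's argument \cite{Clarkson}. It therefore needs at most $r$ enlargements for an $r$-sparse solution, whatever $\kappa$ is.

In the matrix case, a generated column can rotate away from the solution. We pair each coordinate that we wish to withhold, called a \emph{target}, with a fresh coordinate, called a \emph{decoy}. The matrix $V_i$ will have rank one on the pair, so the pair receives only one column, and the sweeps turn that column onto the decoy. In each generation one target is left unpaired, and its entry activates the next batch of decoys.

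Successive activation of coordinates is familiar from first-order lower bounds \cite{Nesterov}. In the examples of \cite{Zhang,MZ}, many small columns likewise stand in for a large one, and \cite{MZ} also shifts $b$ to keep a prescribed solution when $\lambda>0$. The new ingredient here is the pairing, which controls the whole trajectory.

\subsection{From a schedule to a matrix problem}

Let a finite set $\cI$ be partitioned into targets $\cT$ and decoys $\cD$, and let $h:\cD\to\cT$. The sets $\{j\}\cup h^{-1}(j)$, $j\in\cT$, are the \emph{blocks}, and $B(i)$ is the block that contains $i$. Let $q$ be a strongly convex quadratic on $\bR^{\cI}$ with minimizer $x^*\geqslant0$ and $q(x^*)=0$. Write $v(x):=-\nabla q(x)$.

Let $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_{\bar N}=\cI$, and put $D_k:=\cD\cap(S_{k+1}\setminus S_k)$. Let $x^k$ minimize $q$ over the vectors supported in $S_k$. A \emph{relaxed point of step $k$} is the minimizer of
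\[
q(x)+\frac12\sum_{d\in D_k}\theta_dx_d^2
\]
over the vectors supported in $S_{k+1}$, for some numbers $\theta_d\geqslant0$. The choice $\theta=0$ gives $x^{k+1}$.

\begin{definition}
For $C\geqslant1$, these data form a \emph{$C$-schedule of length $\bar N$} if the following hold.
\begin{enumerate}[({C}1)]
\item For $k<\bar N$, we have $v(x^k)\geqslant0$, the support of $v(x^k)$ is the disjoint union of $S_{k+1}\setminus S_k$ and $h(D_k)$, and $h$ is injective on $D_k$.
\item For $k\leqslant\bar N-2$, every relaxed point of step $k$ is positive on $S_{k+1}$. If $x$ is such a point or $x=x^k$, then $\sum_{i\in B(d)}|v_i(x)|\leqslant C(v_d(x)+x_d)$ for all $d\in D_k$.
\item For $k<\bar N$, we have $v_i(x^k)\leqslant Cx^k_j$ for all $j\in S_k$ and $i\in B(j)$.
\end{enumerate}
The schedule is \emph{uniform} if the inequality in (C3) holds for all $j\in S_k$ and $i\in\cI$.
\end{definition}

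Since $v(x^k)$ vanishes on $S_k$, condition (C1) implies $h(D_k)\cap S_{k+1}=\emptyset$. So every decoy enters strictly before its target, and $D_{\bar N-1}=\emptyset$.

\begin{proposition}\label{prop:lift}
Consider a $C$-schedule with $n=|\cI|$. Suppose that the eigenvalues of $\nabla^2q$ lie in $[\mu_q,L_q]$, where $0<\mu_q\leqslant1\leqslant L_q$. Put $X^*:=\Diag(x^*)$ and $X_k:=\Diag(x^k)$. There is an invertible $\cA:\bR^{n\times n}\to\bR^{n^2}$ with the following properties.
\begin{enumerate}[(i)]
\item $\cond(\cA^*\cA)\leqslant C'L_q/\mu_q$, where $C'$ depends only on $C$.
\item Let $\lambda>0$ be sufficiently small and $b:=\cA X^*+\lambda(\cA^*)^{-1}I$. Then $X^*$ solves \eqref{eq:LS}. The exact method with $X^0=0$ produces $X^k=X_k$ for all $k<\bar N$, and none of these matrices is optimal.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the operator.} Let $K:=100C^7$. For $k\leqslant\bar N-2$ and $d\in D_k$, define
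\[
\tau_d:=\Bigl(\frac{v_{h(d)}(x^k)}{v_d(x^k)}\Bigr)^{1/2},\qquad\theta_d:=\frac{K\tau_d^2}{(1+\tau_d^2)^2}.
\]
By (C1) and (C2), $0<\tau_d^2\leqslant C$. Also $\theta_d\leqslant K$. Let $x'$ be the relaxed point of step $k$ for these $\theta_d$, and let $v':=v(x')$; we suppress their dependence on $k$. Then
\begin{equation}\label{eq:relaxed}
v'_d=\theta_dx'_d\quad(d\in D_k),\qquad v'_i=0\quad(i\in S_{k+1}\setminus D_k).
\end{equation}
For $d\in D_k$, put
\[
\alpha_d:=\frac{x'_d}{1+\tau_d^2},\qquad
\gamma_d:=\frac1{K\alpha_d}\Bigl((v'_d+v'_{h(d)})e_{h(d)}+\sum_{d'\ne d,\ h(d')=h(d)}\tau_{d'}v'_{d'}e_{d'}\Bigr).
\]
The vector $\gamma_d$ is supported in $B(d)\setminus\{d\}$. By (C2) and \eqref{eq:relaxed},
\[
\|\gamma_d\|\leqslant C^{3/2}(1+\theta_d)(1+\tau_d^2)/K\leqslant4C^3 .
\]

For $X\in\bR^{\cI\times\cI}$, define a vector $\cE X$ by
\[
(\cE X)_j:=X_{jj}\quad(j\in\cT),\qquad(\cE X)_d:=X_{dd}+\tau_d(X_{d,h(d)}+X_{h(d),d})\quad(d\in\cD).
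\]
Let $X_{\rm off}$ be the off-diagonal part of $X$, and define
\[
\cO X:=X_{\rm off}+\cN X_{\rm off},\qquad\cN Z:=\sum_{d\in\cD}(\gamma_d^TZe_d)\,e_de_{h(d)}^T .
\]
The map $\cN$ reads only decoy columns and writes only target columns. Hence $\cN^2=0$. Also $\|\cN\|\leqslant4C^3$, so
\begin{equation}\label{eq:O}
(5C^3)^{-1}\|X_{\rm off}\|\leqslant\|\cO X\|\leqslant5C^3\|X_{\rm off}\|.
\end{equation}
Moreover, $\cE X$ differs from the diagonal of $X$ by at most $\sqrt{2C}\|X_{\rm off}\|$ in norm. Thus $X\mapsto(\cE X,\cO X)$ and its inverse are bounded in terms of $C$. We can therefore write
\[
\ell(X):=q(\cE X)+\frac K2\|\cO X\|^2=\frac12\|\cA(X-X^*)\|^2
\]
with an invertible $\cA$ that satisfies (i). For the stated $b$, we have
\begin{equation}\label{eq:Y}
Y(X)=\lambda I-\nabla\ell(X),\qquad g(L,R)=\ell(LR^T)+\frac\lambda2\|L-R\|^2+\text{const}.
\end{equation}
Since $X^*\succeq0$, we have $Y(X^*)=\lambda I\in\lambda\partial\|X^*\|_*$. So $X^*$ is the solution.

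\emph{Step 2: the proximal gradient step.} The adjoint of $\cE$ is
\[
\cE^*v=\Diag(v)+\sum_{d\in\cD}\tau_dv_d\bigl(e_de_{h(d)}^T+e_{h(d)}e_d^T\bigr).
\]
Fix $k<\bar N$. Put $a_d:=e_d+\tau_de_{h(d)}$ for $d\in D_k$, and $a_i:=e_i$ for $i\in S_{k+1}\setminus D_k$. These vectors have disjoint supports. Since $\cO X_k=0$, condition (C1) and the choice of $\tau_d$ give
\begin{equation}\label{eq:Vk}
V_k:=-\nabla\ell(X_k)=\cE^*v(x^k)=\sum_{i\in S_{k+1}\setminus S_k}v_i(x^k)\,a_ia_i^T .
\end{equation}
This matrix is nonzero and positive semidefinite, and its rows and columns in $S_k$ vanish. By \eqref{eq:Y}, $X_k$ is stationary with $V(X_k)=V_k$, and it is not optimal. The matrix $\PG(X_k)=X_k+V_k/\LA$ does not depend on $\lambda$. We take both of its balanced factors equal to a matrix $R^0$ whose columns are positive multiples of the $a_i$, $i\in S_{k+1}$.

\emph{Step 3: one sweep at $\lambda=0$.} Let $k\leqslant\bar N-2$. We show that one sweep for $\ell(LR^T)$ from $R^0$ ends with the product $X_{k+1}$. Put $\alpha_i:=x'_i$ for $i\in S_{k+1}\setminus D_k$, and
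\[
X':=\sum_{i\in S_{k+1}}\alpha_ie_ia_i^T .
\]
Then $\cE X'=x'$ and $\cO X'=\sum_{d\in D_k}\tau_d\alpha_de_de_{h(d)}^T$. Therefore
\[
G:=-\nabla\ell(X')=\cE^*v'-K\sum_{d\in D_k}\tau_d\alpha_d\bigl(e_de_{h(d)}^T+\gamma_de_d^T\bigr).
\]
We claim that $Ga_i=0$ for all $i\in S_{k+1}$. If $i\notin D_k$, then $Ga_i=(\cE^*v')e_i$. This column involves only $v'_i$ and, when $i$ is a target, the entries of $v'$ at its decoys. Those decoys lie in $S_k$, so the column vanishes by \eqref{eq:relaxed}. If $d\in D_k$, the definition of $\gamma_d$ gives
\[
(\cE^*v')a_d=(1+\tau_d^2)v'_de_d+K\tau_d\alpha_d\gamma_d .
\]
Using the injectivity of $h$ on $D_k$ and \eqref{eq:relaxed}, we obtain
\[
Ga_d=\bigl((1+\tau_d^2)v'_d-K\tau_d^2\alpha_d\bigr)e_d=\bigl((1+\tau_d^2)^2\theta_d-K\tau_d^2\bigr)\alpha_de_d=0 .
\]

Thus $GR^0=0$, and minimizing over $L$ gives a factor $L^1$ with $L^1(R^0)^T=X'$. All $\alpha_i$ are positive. So $L^1$ has full column rank, and its range is spanned by the $e_i$, $i\in S_{k+1}$. The rows of $V_{k+1}$ in $S_{k+1}$ vanish. Hence minimizing over $R$ gives a factor $R^1$ with $L^1(R^1)^T=X_{k+1}$.

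\emph{Step 4: local minimality.} Let $1\leqslant k<\bar N$, and list the indices in $S_k$ first. Near $X_k$, the matrices of rank $|S_k|$ are
\[
X=\begin{pmatrix}P&Q\\ Q'&Q'P^{-1}Q\end{pmatrix},
\]
where $P$ is close to $P_0:=\Diag(x^k_j)_{j\in S_k}$ and $Q,Q'$ are small. With $E:=\left(\begin{smallmatrix}P-P_0&Q\\ Q'&0\end{smallmatrix}\right)$, and with $V_k$ identified with its lower right part,
\[
\ell(X)=\ell(X_k)+\frac12\|\cA E\|^2-\langle V_k,Q'P_0^{-1}Q\rangle+O(\|E\|^3).
\]
By \eqref{eq:Vk}, each eigenvalue of $V_k$ is a sum of at most two entries of $v(x^k)$ from one block. For a uniform schedule, $\|V_k\|_2\|P_0^{-1}\|_2\leqslant2C$. Together with \eqref{eq:O}, this gives
\[
|\langle V_k,Q'P_0^{-1}Q\rangle|\leqslant C(\|Q\|^2+\|Q'\|^2)\leqslant\frac K4\|\cO E\|^2\leqslant\frac14\|\cA E\|^2 .
\]
So $X_k$ is a nondegenerate local minimizer of $\ell$ on $\cM_{|S_k|}$. For a general schedule and block diagonal $E$, the first inequality follows by applying (C3) in each block and summing. Then $X_k$ is a nondegenerate local minimizer among the block diagonal matrices of rank $|S_k|$.

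\emph{Step 5: positive $\lambda$.} Assign the column of the factors indexed by $i\in S_{k+1}$ to the block $B(i)$. Then $R^0$ is block diagonal. Entries of $X$ outside the blocks enter $\ell$ only through the terms $\frac K2X_{ij}^2$. By \eqref{eq:Y}, if one factor is block diagonal, deleting the entries of the other factor outside the blocks does not increase $g$. The minimizers are unique, so all sweeps keep the factors block diagonal.

Both linear systems of the sweep in Step 3 are nonsingular, since $\cA$ is invertible and $R^0,L^1$ have full column rank. The first sweep is therefore continuous in $\lambda$ at $0$. For small $\lambda>0$, its output satisfies the hypotheses of Lemma \ref{lm:trap}(ii) at $\bar X=X_{k+1}$. As $X_{k+1}$ is stationary, it is the point $\Phi$ of that lemma. Hence the generation from $X_k$ ends at $X_{k+1}$. There are finitely many $k$, so every sufficiently small $\lambda$ serves for all of them.
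\end{proof}

\subsection{A family of long schedules}

Fix integers $M\geqslant2$, $H\geqslant1$, $r\geqslant1$ and a number $\zeta\in\{1,\sqrt M\}$. Let $J:=M^H$. For $1\leqslant j\leqslant J$, let $l(j)$ be the number of trailing zeros of $j$ in base $M$. Let $\pi(j)$ be obtained from $j$ by changing its last nonzero digit to zero. Theorem \ref{th:lower} uses only $H=1$, where $\pi\equiv0$.

The indices are arranged in levels $u=1,\dots,r$. Level $u$ consists of
\[
\text{targets }(u,j),\ \ 1\leqslant j\leqslant J,\qquad\text{and decoys }(u,k,j),\ \ \pi(j)\leqslant k\leqslant j-2,
\]
with $h(u,k,j):=(u,j)$. We call the targets $(u,J)$ \emph{principal}. For $0\leqslant k\leqslant J$, the set $S_{(u-1)J+k}$ consists of the levels $1,\dots,u-1$, the targets $(u,j)$ with $j\leqslant k$, and the decoys $(u,k',j)$ with $k'<k$.

Each index $i$ has a scale $z_i$ and a weight $c_i$:
\[
z_{(u,j)}:=\begin{cases}2^{-u},&j<J,\\ \zeta2^{-u},&j=J,\end{cases}\qquad
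c_{(u,j)}:=4^{-u}M^{l(j)+1},\qquad z_d:=z_{h(d)},\quad c_d:=z_d^2\quad(d\in\cD).
\]
We use the coordinates $t_i:=z_ix_i/c_i$. For each level we add a root $(u,0)$, which is not in $\cI$, and set
\[
c_{(u,0)}:=c_{(u,J)},\qquad t_{(u,0)}:=t_{(u-1,J)}-t_{(u,J)},\qquad\text{where }t_{(0,J)}:=1 .
\]
The nonprincipal indices of level $u$ form a tree below this root, with parents $\pa(u,j):=(u,\pi(j))$ and $\pa(u,k,j):=(u,k)$. Finally, define
\[
q(x):=\frac12\sum_{u=1}^rc_{(u,0)}t_{(u,0)}^2+\frac12\sum_{i\text{ nonprincipal}}c_i\bigl(t_i-t_{\pa(i)}\bigr)^2 .
\]

\begin{lemma}\label{lm:family}
These data form a $C$-schedule of length $rM^H$ with $C=(H+5)(H+3)^{H+1}$. It is uniform if $r=\zeta=1$. The eigenvalues of $\nabla^2q$ lie in $[\zeta^2M^{-H-1}/C_H,\,C_H]$ for some $C_H\geqslant1$ that depends only on $H$. The nonzero entries of $x^*$ are $x^*_{(u,J)}=2^{-u}M^{H+1}/\zeta$, $1\leqslant u\leqslant r$.
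\end{lemma}

\begin{proof}
\emph{The trees.} Nonprincipal targets have depth at most $H$, and decoys are leaves. Consider a node $(u,k)$ with $0\leqslant k<J$, and put $l(0):=H$. Its target children have second index $k+aM^{l'}$ with $1\leqslant a<M$ and $0\leqslant l'<l(k)$. Their total weight is at most $c_{(u,k)}$.

For each $l'<H$, at most $M-1$ numbers $j$ satisfy $l(j)=l'$ and $\pi(j)\leqslant k<j$. Indeed, $\pi(j)$ must be the largest multiple of $M^{l'+1}$ not exceeding $k$. So the decoy children have total weight at most $4^{-u}(H(M-1)+\zeta^2)\leqslant(H+1)c_{(u,k)}$. Thus every node $i$ satisfies
\begin{equation}\label{eq:children}
\sum_{\pa(i')=i}c_{i'}\leqslant(H+2)c_i .
\end{equation}

\emph{The Hessian.} The linear part of the vector of weighted residuals in $q$ is a composition of three maps. The first is $x_i\mapsto y_i:=\sqrt{c_i}\,t_i$. Its squared diagonal entries $z_i^2/c_i$ lie in $[\zeta^2M^{-H-1},1]$. The second replaces each $y_{(u,J)}$ by $y_{(u,0)}:=\frac12y_{(u-1,J)}-y_{(u,J)}$, where $y_{(0,J)}:=0$. Its singular values lie in $[\frac12,\frac32]$.

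The third is $I-F$, where $(Fy)_i=\sqrt{c_i/c_{\pa(i)}}\,y_{\pa(i)}$ at nonroots and $(Fy)_i=0$ at roots. We have $\|F\|^2\leqslant H+2$ by \eqref{eq:children}, and $F^{H+2}=0$. Hence $I-F$ and its inverse are bounded in terms of $H$, which proves the eigenvalue bounds. The function $q$ vanishes when $t_i=1$ at the principal targets and $t_i=0$ elsewhere. This identifies $x^*$.

\emph{Restricted minimizers.} Fix $u$ and $0\leqslant k<J$, and let $S=S_{(u-1)J+k}$. Let $x$ minimize $q+\frac12\sum_d\theta_dx_d^2$ over the vectors supported in $S$. Here $\theta_d\geqslant0$, and $\theta_d=0$ unless $d$ has the form $(u,k-1,j)$. This covers all points in (C1)--(C3). Note that $x_d^2=c_dt_d^2$ for a decoy, and that the descendants of an index outside $S$ are outside $S$.

Eliminate the tree variables from the leaves upward. Given $t_{\pa(i)}$, the terms that belong to $i$ and its descendants have minimum $\frac12\beta_ic_it_{\pa(i)}^2$ for some $\beta_i\in[0,1]$. Indeed, $\beta_i=1$ if $i\notin S$. If $i\in S$, then by induction we minimize $(t_i-t_{\pa(i)})^2+\xi_it_i^2$. Here $\xi_i=\theta_i$ for a decoy, and $\xi_i=\sum_{\pa(i')=i}\beta_{i'}c_{i'}/c_i\leqslant H+2$ for a target. This gives
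\begin{equation}\label{eq:elim}
t_i=\frac{t_{\pa(i)}}{1+\xi_i},\qquad\beta_i=\frac{\xi_i}{1+\xi_i}.
\end{equation}
In the levels before $u$, all $\xi_i$ and $\beta_i$ vanish. In the levels after $u$, all variables and roots vanish. Define $\xi\in[0,H+2]$ for the root $(u,0)$ by the formula used for targets. It remains to minimize
\[
\sum_{u'<u}c_{(u',0)}t_{(u',0)}^2+(1+\xi)c_{(u,0)}t_{(u,0)}^2\qquad\text{subject to}\quad\sum_{u'\leqslant u}t_{(u',0)}=1 .
\]
The minimizer is positive, and $t_{(u,0)}=\bigl(1+(1+\xi)\sum_{u'<u}4^{u'-u}\bigr)^{-1}\geqslant(H+3)^{-1}$. By \eqref{eq:elim}, $x$ is positive on $S$, and
\begin{equation}\label{eq:pot}
\delta_H:=(H+3)^{-H-1}\leqslant t_{(u,k')}\leqslant1\qquad(0\leqslant k'\leqslant k).
\end{equation}
Differentiating $q$ shows that $v(x)$ vanishes in the levels after $u$, and that
\begin{equation}\label{eq:v}
\begin{gathered}
v_i(x)=z_it_{\pa(i)}\quad(i\notin S\text{ nonprincipal}),\qquad v_{(u,J)}(x)=(1+\xi)z_{(u,J)}t_{(u,0)},\\
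v_d(x)+x_d=z_dt_{\pa(d)}\quad(d\in\cD).
\end{gathered}
\end{equation}
On $S$, we have $v_d(x)=\theta_dx_d$ at decoys and $v_i(x)=0$ at targets. In particular, $0\leqslant v_i(x)\leqslant(H+3)z_i$ for all $i$, and $v_d(x)\leqslant z_d$ for decoys.

\emph{The three conditions.} Let $\theta=0$. By \eqref{eq:pot} and \eqref{eq:v}, the support of $v(x)$ consists of the targets $(u,j)$ with $\pi(j)\leqslant k<j$ and the decoys $(u,k,j)$. The next set adds these decoys and the target $(u,k+1)$. The map $h$ sends these decoys bijectively onto the other targets in the support. This is (C1).

For (C2), let $d=(u,k,j)$, so that $k+1<J$. At the points in question, $v$ can be nonzero in $B(d)$ only at $(u,j)$, at $d$, and at $(u,k+1,j)$ if that decoy exists. Hence $\sum_{i\in B(d)}|v_i|\leqslant(H+5)z_d$, while $v_d+x_d\geqslant\delta_Hz_d$.

For (C3), let $\theta=0$. Then $v(x)$ is supported in level $u$. Every $i\in S$ of that level has $t_i\geqslant\delta_H$ and $c_i\geqslant z_i^2$, so $x_i\geqslant\delta_Hz_i$. As $z$ is constant on each block, (C3) follows. If $r=\zeta=1$, then $z$ is constant on $\cI$, and the schedule is uniform.
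\end{proof}

\subsection{Sharpness of the upper bound}

\begin{theorem}\label{th:lower}
There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $\kappa\geqslant\kappa_0$ and $\chi\geqslant1$, and let $r\geqslant1$ be an integer. There is an instance of \eqref{eq:LS} with invertible $\cA$ such that
\[
\cond(\cA^*\cA)\leqslant\kappa,\qquad\rank X^*\leqslant r,\qquad\|X^*\|\leqslant\chi\,\sigma_{\rank X^*}(X^*),
\]
and on which the exact method with $X^0=0$ has
\[
N\geqslant c\,\kappa\min\{r,1+\ln\chi\},\qquad\max_{i<N}\rank X^i\geqslant c\,\kappa^2\min\{r,1+\ln\chi\}.
\]
\end{theorem}

\begin{proof}
Let $r':=\min\{r,\lfloor1+\ln\chi\rfloor\}\geqslant\frac12\min\{r,1+\ln\chi\}$. Apply Lemma \ref{lm:family} with $H=1$, $\zeta=\sqrt M$ and $r'$ levels, and then apply Proposition \ref{prop:lift}. The resulting instance has $\cond(\cA^*\cA)\leqslant C_0M$ for an absolute constant $C_0$. Take $\kappa_0=2C_0$ and $M=\lfloor\kappa/C_0\rfloor$.

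The solution has rank $r'$, and $\|X^*\|^2/\sigma_{r'}^2=(4^{r'}-1)/3\leqslant5^{r'-1}\leqslant\chi^2$. The schedule has length $r'M$, so $N\geqslant r'M$. There are $r'M(M+1)/2$ indices, and $S_{r'M-1}$ misses only one of them. Hence $\rank X^{r'M-1}\geqslant r'M^2/2$.
\end{proof}

\begin{remark}
Take $\chi$ large. On these instances the full proximal gradient step leads to width $\Omega(\kappa^2r)$. The rank-one rule of Corollary \ref{cor:upper}(i) stays within width $16\kappa r+1$ and needs no more generations, up to a constant factor. Also, by Proposition \ref{prop:second}, some inner limits in Theorem \ref{th:lower} must be saddle points when $\kappa$ is large and fixed and $r\to\infty$.
\end{remark}

\section{A lower bound that is stable under perturbation}\label{sec:stable}

The proof of Theorem \ref{th:lower} uses an invariant block structure, and some singular values in its proximal steps lie exactly at the threshold. For rank-one solutions we now remove both features. The price is that the exponent of $\kappa$ drops from $1$ to $H/(H+1)$, where $H$ is arbitrary.

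\begin{theorem}\label{th:stable}
For every integer $H\geqslant1$ there is a constant $C''_H$ with the following property. For every integer $M\geqslant2$ there is a nonempty open set of data $(\cA,b,\lambda)$, with $\cA$ invertible and $\cond(\cA^*\cA)\leqslant C''_HM^{H+1}$, on which the following hold.
\begin{enumerate}[(i)]
\item The solution of \eqref{eq:LS} has rank one.
\item The exact method with $X^0=0$ has $N\geqslant M^H$. Each of its first $M^H-1$ generations ends at a local minimizer of $g$.
\item Algorithm 2 of \cite{MMS} with $X^0=0$ also needs at least $M^H$ generations, provided that $\varepsilon$ and $\varepsilon_{L,R}>0$ are small enough for the instance and $k_{\rm check}$ is then large enough.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the uniform schedule of Lemma \ref{lm:family} with $r=\zeta=1$ and $\bar N=M^H$. Let $j_*$ be its principal target. Proposition \ref{prop:lift} gives an operator with the required condition number, and doubling the constant covers all nearby operators. By Step 4 of that proof, Lemma \ref{lm:trap} applies at each $X_k$, $1\leqslant k<\bar N$, with no restriction to block diagonal matrices. Denote its neighborhood and critical point by $\cU_k$ and $\Phi_k$, and put $\Phi_0:=0$. Fix a small $\lambda>0$ as in Step 5, and call the resulting data the base data.

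The hypotheses of Lemma \ref{lm:trap}(ii) are strict inequalities, and a sweep is continuous in the data and the factors. Also, along a convergent sequence in a fixed rank manifold, every limit of balanced factors is a pair of balanced factors of the limit. This gives the following for $k\leqslant\bar N-2$.
\begin{itemize}
\item[$(*)$] Suppose that the data are close to the base data, and that $Z$ has rank $|S_{k+1}|$ and is close to $X_k+V_k/\LA$. Under sweeps from the balanced factors of $Z$, the products lie in $\cU_{k+1}$ from the first sweep on and converge to $\Phi_{k+1}$.
\end{itemize}

We next move the singular values off the threshold. Let $\Gamma$ be diagonal, with $\Gamma_{j_*j_*}=0$ and
\[
\Gamma_{ii}=\eta^{\bar N-k}\qquad(i\in S_k\setminus S_{k-1},\ 1\leqslant k<\bar N),
\]
where $\eta>0$ is small. Replace $b$ by $b-(\cA^*)^{-1}\Gamma$, so that $Y(X)=\lambda I-\Gamma-\nabla\ell(X)$. Then $X^*$ is still the solution. The matrix $X^*+Y(X^*)/\LA$ has one singular value above $\lambda/\LA$, and all others are strictly below. The solution is a fixed point of $\PG$ and depends continuously on the data. So (i) holds near the perturbed data.

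Fix $k\leqslant\bar N-2$. If the entries of $\Gamma$ in $S_k$ were deleted, $X_k$ would still be stationary and would equal $\Phi_k$. These entries are at most $\eta^{\bar N-k}$. By smoothness, $\Phi_k=X_k+O(\eta^{\bar N-k})$ for the perturbed data. As a critical point on its rank manifold, $\Phi_k$ has the decomposition of Lemma \ref{lm:stat}(i). The complements of its column and row spaces have orthonormal bases within $O(\eta^{\bar N-k})$ of $(e_i)_{i\notin S_k}$. In these bases, $Y_\perp$ equals
\[
\Lambda+O(\eta^{\bar N-k}),\qquad\Lambda:=(\lambda I+V_k-\Gamma)\big|_{\cI\setminus S_k}.
\]

The matrix $\Lambda$ is positive definite for small $\eta$. It has $\rank V_k$ eigenvalues that stay above $\lambda$ by a fixed amount as $\eta\to0$. On the coordinates outside $S_k$, we have $\Gamma\succeq\eta^{\bar N-k-1}(I-e_{j_*}e_{j_*}^T)$. The kernel of $V_k$ does not contain $e_{j_*}$, because $v_{j_*}(x^k)>0$. The Courant--Fischer theorem, applied to this kernel, shows that the other eigenvalues of $\Lambda$ are at most $\lambda-c'\eta^{\bar N-k-1}$, with $c'>0$ independent of $\eta$. This margin dominates the error term.

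Fix $\eta$ small enough for all $k$. Then $\Phi_k+Y(\Phi_k)/\LA$ has exactly $|S_{k+1}|$ singular values above $\lambda/\LA$, and all others are strictly below. Consequently, for all data in a small open neighborhood of the perturbed data and all $X$ near $\Phi_k$, the matrix $Z=\PG(X)$ satisfies the hypotheses of $(*)$.

By induction, the exact method produces $X^k=\Phi_k$ for $k<\bar N$. These matrices are close to $X_k\ne X^*$, so they are not optimal. At pairs $(L,R)$ near the end point of generation $k$, we have $g(L,R)\geqslant f(LR^T)\geqslant f(\Phi_k)$, with equality at the end point. This proves (ii).

For (iii), the pairs of width $|S_k|$ with $LR^T\in\cU_k$ and $g(L,R)\leqslant f(0)$ form a compact set. All its stationary points have the product $\Phi_k$. So for small $\varepsilon_{L,R}$, the gradient test ends generation $k$ as close to $\Phi_k$ as we wish, and the same induction applies. These generations use finitely many sweeps, so a large $k_{\rm check}$ does not interrupt them. Finally, for $k<\bar N$ the matrix $\PG(\Phi_k)$ has rank at least $|S_1|\geqslant2$, and is therefore not optimal. The residual is thus bounded away from zero near $\Phi_k$, and for small $\varepsilon$ the algorithm does not stop there.
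\end{proof}

\section{Conclusion and future work}\label{sec:end}

With stationary inner solutions and quadratic growth, the convergence rate of proximal generation can be replaced by exact termination. For large $\kappa$, the worst-case number of generations has order $\kappa\min\{r,1+\ln\chi\}$. The factor $\kappa$ is absent from sieving with nested index sets, and it arises here because generated columns can rotate. For rank-one solutions and the start $X^0=0$, nearly all of this factor remains on open sets of instances and at local minimizers.

Three questions are left open. We do not know whether the loss in the exponent of Theorem \ref{th:stable} is necessary. For second-order stationary inner solutions, the sharp joint dependence on $\kappa$ and $r$ is also unknown. Finally, it would be useful to bound the total number of generations over a warm-started level set run, and to decide whether matrix completion operators admit lower bounds like ours.

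\begin{thebibliography}{99}
\bibitem{AS} Axiotis, K., Sviridenko, M.: Local search algorithms for rank-constrained convex optimization. In: International Conference on Learning Representations (2021)
\bibitem{BM} Burer, S., Monteiro, R.D.C.: A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. 95, 329--357 (2003)
\bibitem{Clarkson} Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM 42, 488--499 (1995)
\bibitem{HLB} Ha, W., Liu, H., Barber, R.F.: An equivalence between critical points for rank constraints versus low-rank factorizations. SIAM J. Optim. 30, 2927--2955 (2020)
\bibitem{HLP} Hardy, G.H., Littlewood, J.E., P\'olya, G.: Inequalities, 2nd edn. Cambridge University Press (1952)
\bibitem{JBAS} Journ\'ee, M., Bach, F., Absil, P.-A., Sepulchre, R.: Low-rank optimization on the cone of positive semidefinite matrices. SIAM J. Optim. 20, 2327--2351 (2010)
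\bibitem{LLTT} Lee, C.-p., Liang, L., Tang, T., Toh, K.-C.: Accelerating nuclear-norm regularized low-rank matrix optimization through Burer--Monteiro decomposition. J. Mach. Learn. Res. 25 (2024). arXiv:2204.14067
\bibitem{LST} Li, X., Sun, D., Toh, K.-C.: On efficiently solving the subproblems of a level-set method for fused lasso problems. SIAM J. Optim. 28, 1842--1866 (2018)
\bibitem{MMS} Ma, C., Ma, J., Sun, D.: A level set method with secant iterations for the least-squares constrained nuclear norm minimization. arXiv:2603.12812 (2026)
\bibitem{MZ} McRae, A.D., Zhang, R.Y.: Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381 (2026)
\bibitem{MMBS} Mishra, B., Meyer, G., Bach, F., Sepulchre, R.: Low-rank optimization with trace norm penalty. SIAM J. Optim. 23, 2124--2149 (2013)
\bibitem{Nesterov} Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
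\bibitem{SGS} Shalev-Shwartz, S., Gonen, A., Shamir, O.: Large-scale convex minimization with a low-rank constraint. In: International Conference on Machine Learning (2011)
\bibitem{YLST} Yuan, Y., Lin, M., Sun, D., Toh, K.-C.: Adaptive sieving: a dimension reduction technique for sparse optimization problems. Math. Program. Comput. (2025)
\bibitem{Zhang} Zhang, R.Y.: Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789 (2022)
\end{thebibliography}

\end{document}
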